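# Score-Tracking Policy Gradient: Horizon-Optimal Sample Complexity for Fisher-non-degenerate Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Fisher-non-degenerate policies, Fatkhullin, Barakat, Kireeva and He (2023) showed that $\tilde{\mathcal O}((1-\gamma)^{-6}\varepsilon^{-2})$ trajectories suffice to find a policy that is $\varepsilon$-optimal up to an approximation error. Later work lowered the exponent of the horizon $(1-\gamma)^{-1}$ to 4 and proved a lower bound with exponent 2. We impose the structural assumptions only on parameters that perform at least as well as the initial one, and show that the optimal exponent in this setting is 3. First, we introduce Score-Tracking Policy Gradient (ST-PG). Its last iterate succeeds with high probability after $\tilde{\mathcal O}((1-\gamma)^{-3}\varepsilon^{-2})$ trajectories. It uses no Hessians or importance weights, and its memory is linear in the dimension. Second, we prove a matching lower bound for all algorithms. When the Fisher matrix is comparable to the curvature bound of the log-policy, the two bounds also agree in their dependence on the condition number.

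## 1 Introduction

Policy gradient (PG) methods maximize the discounted return $J(\theta)$ of a parameterized policy using sampled trajectories. Since $J$ is not concave, global guarantees require additional structure. A standard choice, which accommodates continuous states and actions, combines a Fisher-non-degenerate (FND) parameterization with a bounded transfer error (Agarwal et al., 2021; Liu et al., 2020). These conditions imply that $J$ is weakly gradient dominated (Ding et al., 2022).

Write $\Gamma=(1-\gamma)^{-1}$ for the effective horizon. Fatkhullin et al. (2023) obtained a sample complexity of $\tilde{\mathcal O}(\Gamma^6\varepsilon^{-2})$ trajectories with the Hessian-aided method (N)-HARPG. Cesani et al. (2026) improved this to $\tilde{\mathcal O}(\Gamma^4\varepsilon^{-2})$ and proved a lower bound of $\Omega(\Gamma^2\varepsilon^{-2})$. This settles the dependence on $\varepsilon$ but leaves a gap of $\Gamma^2$.

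The assumptions also need care. Naskar et al. (2026, Corollary 3.6) showed that if both hold at every $\theta\in\mathbb R^d$, then every policy in the class is already optimal up to the approximation error. An informative theorem must therefore assume less. We ask:

> *How many trajectories are necessary and sufficient for global optimality when the FND and transfer conditions hold only on the set $\{\theta: J(\theta)\ge J(\theta_0)\}$?*

**Table 1.** Trajectories needed for global $\varepsilon$-optimality, omitting logarithms and constants of the policy class. The first three rows are as reported by Fatkhullin et al. (2023).

| Result | Trajectories | Guarantee |
|---|---|---|
| Vanilla-PG (Yuan et al., 2022) | $\Gamma^5\varepsilon^{-3}$ | in expectation |
| N-PG-IGT (Fatkhullin et al., 2023) | $\Gamma^{7.5}\varepsilon^{-2.5}$ | in expectation |
| (N)-HARPG (Fatkhullin et al., 2023) | $\Gamma^6\varepsilon^{-2}$ | in expectation |
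| LVR-PG (Cesani et al., 2026) | $\Gamma^4\varepsilon^{-2}$ | in expectation |
| **ST-PG (Theorem 1)** | $\Gamma^3\varepsilon^{-2}$ | with high probability |
| Lower bound (Cesani et al., 2026) | $\Gamma^2\varepsilon^{-2}$ | any algorithm |
| **Lower bound (Theorem 2)** | $\Gamma^3\varepsilon^{-2}$ | any algorithm |

### 1.1 Summary of contributions

Let $M_g$ and $M_h$ bound the gradient and Hessian of the log-policy, and let $\mu_F$ be the lower bound on the Fisher matrix. Put $\kappa=M_g^2/\mu_F$ and $\chi=M_h/\mu_F$.

- We propose ST-PG and prove that its last iterate is globally $\varepsilon$-optimal, up to the usual approximation error, after $\tilde{\mathcal O}(\chi\kappa^2\Gamma^3\varepsilon^{-2})$ trajectories. This saves a factor $\Gamma^3$ over (N)-HARPG under weaker assumptions, and a factor $\Gamma$ over the bound of Cesani et al. (2026) for FND policies.

- We prove that every algorithm needs $\Omega(\kappa^2\Gamma^3\varepsilon^{-2})$ trajectories and $\Omega(\kappa^2\Gamma^4\varepsilon^{-2})$ transitions, already for $\chi=2$, provided $\kappa$ is at least logarithmic in $\Gamma$. In this range the two bounds differ only by $\chi$ and logarithms.

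### 1.2 Related work

**Analyses based on gradient domination.** Ding et al. (2022), Yuan et al. (2022), Fatkhullin et al. (2023) and Feng et al. (2024) bound the optimality gap by the norm of a gradient or natural gradient, which their algorithms then estimate. The closest work to ours is Cesani et al. (2026). Their method uses only gradients, and their theorem needs only weak gradient domination on a convex parameter set and a weaker regularity condition. Our upper bound uses the inequality from which gradient domination is derived (Lemma 1), so it does not cover every gradient-dominated problem. Both upper bounds scale as $\mu_F^{-3}$ for fixed $M_g$ and $M_h$.

**Analyses based on a Kullback–Leibler potential.** Agarwal et al. (2021), Liu et al. (2020) and Mondal and Aggarwal (2024) analyze natural PG through the divergence from an optimal policy. The last of these attains $\mathcal O(\varepsilon^{-2})$. Such bounds concern an average or best iterate. They involve the initial divergence, which is infinite for a deterministic optimal policy on a continuous action space. Naskar et al. (2026) replace FND by a condition on an exploratory regression. They obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ for a random iterate and handle infinite divergence under further regularity and support conditions. Our bound involves no divergence.

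**Techniques we borrow.** Letting an online learner choose the update direction is the online-to-nonconvex idea of Cutkosky et al. (2023). Our analysis of that learner follows the dynamic regret argument of Zinkevich (2003). We invert the Fisher matrix by a sampled Neumann series, as Agarwal, Bullins and Hazan (2017) do for Hessians. Mondal and Aggarwal (2024) observed that a natural gradient estimate needs only a small bias and a controlled second moment. In the lower bound, we control mutual information by a logarithmic Sobolev inequality, following Aras et al. (2019).

## 2 Preliminaries

### 2.1 Problem formulation

A Markov decision process (MDP) has measurable state and action spaces, a transition kernel, an initial distribution and a discount factor $\gamma\in(0,1)$. We scale rewards so that $|r(s,a)|\le1$. A policy $\pi$ has return and occupancy measure

$$J(\pi)=\mathbb E_\pi\sum_{k\ge0}\gamma^kr(s_k,a_k),\qquad \nu^\pi=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\pi((s_k,a_k)\in\cdot).$$

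Its advantage function is $A^\pi=Q^\pi-V^\pi$. The policies $\pi_\theta(\cdot|s)$, $\theta\in\mathbb R^d$, are densities with respect to a fixed measure, and $J(\theta)=J(\pi_\theta)$.

### 2.2 Global optimality

Fix an optimal policy $\pi^*$, which need not belong to the class, and let $J^*=J(\pi^*)$. Starting from $\theta_0$, we seek $\theta$ with

$$J^*-J(\theta)\le\varepsilon+\Gamma\sqrt{\varepsilon_{\rm bias}},\tag{1}$$

where $\varepsilon_{\rm bias}$ is defined in Assumption 3. We write

$$\Delta(\theta)=J^*-J(\theta)-\Gamma\sqrt{\varepsilon_{\rm bias}},\qquad\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}.$$

### 2.3 Policy gradient and Fisher matrix

The score is $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$, and the Fisher matrix is $F(\theta)=\mathbb E_{\nu^{\pi_\theta}}[\psi_\theta\psi_\theta^\top]$. For a trajectory $\tau$ of length $H$ drawn from $\pi_\theta$, let

$$g(\tau,\theta)=\sum_{k=0}^{H-1}\gamma^kr(s_k,a_k)S_k,\qquad S_k=\sum_{i=0}^k\psi_\theta(s_i,a_i).$$

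Its mean is $\nabla J_H(\theta)$, where $J_H$ is the return truncated after $H$ steps. To sample from $\nu^{\pi_\theta}$, we run the policy and stop after each step with probability $1-\gamma$. This costs one trajectory of mean length $\Gamma$.

## 3 Score-Tracking Policy Gradient Algorithm

**Motivation.** Consider the mean score under the optimal policy,

$$u^*(\theta)=\mathbb E_{(s,a)\sim\nu^{\pi^*}}[\psi_\theta(s,a)].$$

Lemma 1 shows that moving along $F^{-1}u^*$ increases $J$ at rate at least $\Delta$. Variance-reduced methods track $\nabla J$, whose Lipschitz constant grows with the horizon. The vector $u^*$ is $M_h$-Lipschitz whatever the horizon.

We cannot sample $u^*$, since $\pi^*$ is unknown. However, the gain from moving along $F^{-1}v$ is $\langle v,F^{-1}\nabla J\rangle$, which is linear in $v$ and can be estimated. Online gradient ascent on $v$ therefore gains almost as much as the slowly varying sequence $u^*(\theta_t)$.

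We state the method in units where $M_g=1$. This is achieved by using $M_g\theta$ as the parameter, which leaves $\kappa$, $\chi$ and $\varepsilon_{\rm bias}$ unchanged. Let $\Pi$ be the projection onto the unit ball.

**Algorithm 1 (ST-PG).** Input: $\theta_0$, $T$, $m$, $H$, $\eta$, $(h_t)$. Set $v_0=0$. For $t=0,\dots,T-1$:

1. Set $w=0$, $z=0$, $y=v_t$.
2. Repeat $m$ times:
   - Draw $(s,a)\sim\nu^{\pi_{\theta_t}}$ and an independent trajectory $\tau$ of length $H$ from $\pi_{\theta_t}$. Let $\psi=\psi_{\theta_t}(s,a)$.
   - Update $w\leftarrow w-\langle\psi,w\rangle\psi+g(\tau,\theta_t)$.
   - Update $z\leftarrow z+y$, and then $y\leftarrow y-\langle\psi,y\rangle\psi$.
3. With $w_t=w$ and $z_t=z$, set $\theta_{t+1}=\theta_t+h_tz_t$ and $v_{t+1}=\Pi(v_t+\eta w_t)$.

Return $\theta_T$.

**Implementation.** The vectors $w_t$ and $z_t$ estimate $F^{-1}\nabla J$ and $F^{-1}v_t$. The inner loop has length $m=\tilde{\mathcal O}(\kappa)$. No matrix is formed, so the method needs $\mathcal O(d)$ memory and $\mathcal O(d)$ operations per transition, apart from evaluating the policy and its score. The step sizes start small and grow geometrically to a constant. This keeps the iterates in or very near $\Theta_0$ until the target accuracy is reached.

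## 4 Global Convergence Analysis

### 4.1 Assumptions

**Assumption 1 (Regularity).** For all $(s,a)$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive and $C^2$ on $\mathbb R^d$, with $\|\psi_\theta(s,a)\|\le M_g$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

**Assumption 2 (Fisher non-degeneracy).** There is $\mu_F>0$ with $F(\theta)\succeq\mu_FI$ for all $\theta\in\Theta_0$.

**Assumption 3 (Transfer error).** For all $\theta\in\Theta_0$,

$$\mathbb E_{\nu^{\pi^*}}\Big[\big(A^{\pi_\theta}(s,a)-(1-\gamma)\langle F(\theta)^{-1}\nabla J(\theta),\psi_\theta(s,a)\rangle\big)^2\Big]\le\varepsilon_{\rm bias}.$$

Replacing $\Theta_0$ by $\mathbb R^d$ gives the assumptions under which Fatkhullin et al. (2023) analyze (N)-HARPG. Theorem 2 shows that the restricted assumptions do not make the problem trivial.

The next proposition is a variant of standard estimates (Yuan et al., 2022). It is proved in Appendix B.

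**Proposition 1.** Let Assumption 1 hold with $M_g=1$. For all $\theta,x\in\mathbb R^d$:

1. $F(\theta)\preceq M_hI$, and $\nabla J$ is $2M_h\Gamma^2$-Lipschitz.
2. $\|g(\tau,\theta)\|\le\Gamma^2$ and $\mathbb E\|g(\tau,\theta)\|^2\le\Gamma^3$.
3. Both $\langle x,\nabla J_H(\theta)\rangle^2$ and $\langle x,\nabla J(\theta)\rangle^2$ are at most $\Gamma^3x^\top F(\theta)x$. In particular $\|\nabla J(\theta)\|\le\Gamma^{3/2}$.
4. $\|\nabla J(\theta)-\nabla J_H(\theta)\|\le4\Gamma^2\gamma^{H/2}$.

The following inequality is an intermediate step in the derivation of gradient domination by Ding et al. (2022). We use it directly, without applying Cauchy–Schwarz.

**Lemma 1.** Under Assumptions 1–3, $u^*$ is $M_h$-Lipschitz, $\|u^*\|\le M_g$, and

$$\langle u^*(\theta),F(\theta)^{-1}\nabla J(\theta)\rangle\ge\Delta(\theta)\qquad\text{for all }\theta\in\Theta_0.$$

*Proof.* The first two claims hold because $\nu^{\pi^*}$ does not depend on $\theta$. The performance difference lemma (Kakade and Langford, 2002) states that $J^*-J(\theta)=\Gamma\,\mathbb E_{\nu^{\pi^*}}A^{\pi_\theta}$. By Assumption 3 and Jensen's inequality, the right side is at most $\Gamma\sqrt{\varepsilon_{\rm bias}}+\langle u^*,F^{-1}\nabla J\rangle$. ∎

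### 4.2 Convergence analysis of ST-PG

**Theorem 1 (Global convergence of ST-PG).** Let Assumptions 1–3 hold, and let $0<\varepsilon\le\Gamma$ and $p\in(0,1)$. With the parameters in Appendix C, the output $\theta_T$ satisfies (1) with probability at least $1-p$. The number of trajectories is

$$\tilde{\mathcal O}\!\left(\frac{\chi\kappa^2}{(1-\gamma)^3\varepsilon^2}\right)=\tilde{\mathcal O}\!\left(\frac{M_g^4M_h}{\mu_F^3(1-\gamma)^3\varepsilon^2}\right),$$

and each has mean length $\tilde{\mathcal O}(\Gamma)$. Here $\tilde{\mathcal O}$ hides only absolute constants and logarithms of $\kappa$, $\chi$, $\Gamma$, $1/\varepsilon$ and $1/p$.

Since $J^*-J\le2\Gamma$, running the method with accuracy $\varepsilon/2$ and $p=\varepsilon/(4\Gamma)$ gives $J^*-\mathbb EJ(\theta_T)\le\varepsilon+\Gamma\sqrt{\varepsilon_{\rm bias}}$. This is the guarantee proved for N-HARPG.

### 4.3 A matching lower bound

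For the lower bound, an algorithm may choose actions arbitrarily, restart at any time, and output any policy $\hat\pi$. It knows the family of MDPs but not which member it faces.

**Theorem 2 (Lower bound).** There is an absolute constant $C$ with the following property. Let $\gamma\in[1/2,1)$, $0<\varepsilon\le\Gamma/C$ and $\kappa\ge1$, and let $d$ be an integer with $C\log(\kappa\Gamma)\le d\le\kappa/C$. Then there are a policy class on $\mathbb R^d$ and a family of MDPs such that:

1. Each MDP satisfies Assumptions 1–3 with $\theta_0=0$, $M_g^2/\mu_F=\kappa$, $M_h/\mu_F=2$ and $\Gamma\sqrt{\varepsilon_{\rm bias}}=\varepsilon$.
2. If an algorithm uses at most $d\kappa\Gamma^3/(C\varepsilon^2)$ trajectories, or at most $d\kappa\Gamma^4/(C\varepsilon^2)$ transitions, then on some MDP of the family $J^*-J(\hat\pi)>4\varepsilon$ with probability at least $3/4$.

Such an algorithm also fails (1) in expectation. Taking $d=\lfloor\kappa/C\rfloor$ gives the following.

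**Corollary 1.** Let $\chi=2$, $\gamma\ge1/2$, $\varepsilon\le\Gamma/C$ and $\kappa\ge C'\log(\kappa\Gamma)$, where $\kappa\ge1$ and $C'$ is a large absolute constant. In the worst case over problems satisfying Assumptions 1–3, the number of trajectories needed to achieve (1) with probability $1/2$ is $\tilde\Theta(\kappa^2\Gamma^3\varepsilon^{-2})$.

The choice $\kappa=\mathcal O(\log\Gamma)$ is allowed. Hence the exponent 3 cannot be lowered at the price of any polynomial factor in $\kappa$, $\chi$ and $d$.

## 5 Concluding Remarks

Under the FND and transfer conditions on the initial superlevel set, the optimal dependence on horizon and accuracy is $(1-\gamma)^{-3}\varepsilon^{-2}$ trajectories, up to logarithms. We do not know whether the factor $\chi$ is necessary when it is large, or whether gradient domination alone permits the same rate. Our lower bound also uses the freedom to violate Assumption 3 outside $\Theta_0$, so imposing it on a much larger set could allow a smaller exponent. We have not tested ST-PG numerically.

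# Appendix

## A Proof Sketch of the Main Results

**Step 1. Ascent against a moving comparator.** We follow the potential $\Delta(\theta_t)+\frac{h_t}{2\eta}\|v_t-u(\theta_t)\|^2$. The algorithm gains nearly as much as it would by using $u(\theta_t)$ in place of $v_t$. This step needs only Assumption 1, so it remains valid outside $\Theta_0$.

**Step 2. Two comparators.** The choice $u=0$ shows that the return never drops much. The choice $u=u^*$ keeps the iterates in or near $\Theta_0$ and makes the gap decrease geometrically.

**Step 3. Lower bound.** The reward depends on a weighted average of about $\Gamma$ actions, so the policy's noise is reduced by a factor $\sqrt\Gamma$. This lets the assumptions hold on a superlevel set whose tip is only slightly above a flat region. Until the learner finds the direction of that set, its signal is only of order $\varepsilon/\sqrt\Gamma$, while returns have noise of order $\Gamma$.

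## B Notation and Useful Lemmas

In Appendices B and C we take $M_g=1$. Thus $\mu_F=1/\kappa$, $M_h=\chi/\kappa$ and $\operatorname{tr}F\le1$. Together with Proposition 1, this gives $\kappa,\chi\ge1$. We write $\mathbb E_t$ for expectation given everything before iteration $t$, and set

$$G(\theta)=\sum_{i=0}^{m-1}(I-F(\theta))^i,\qquad\sigma^2=2m\Gamma^3.$$

The matrix $G(\theta)$ is symmetric and has norm at most $m$.

**Proof of Proposition 1.** We have $\pi_{\theta'}\le e^{\|\theta'-\theta\|}\pi_\theta$, which justifies differentiating twice under the integrals below. Differentiating $\int\pi_\theta(a|s)\,da=1$ gives

$$\mathbb E[\psi_\theta\mid s]=0,\qquad\mathbb E[\psi_\theta\psi_\theta^\top\mid s]=-\mathbb E[\nabla^2\log\pi_\theta\mid s]\preceq M_hI.$$

So $F\preceq M_hI$, the sequence $(S_k)$ is a martingale, and $\mathbb E\langle x,S_k\rangle^2=\sum_{i\le k}\mathbb E\langle x,\psi_\theta(s_i,a_i)\rangle^2$. With $r_k=r(s_k,a_k)$,

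$$\nabla J=\sum_{k\ge0}\gamma^k\mathbb E[r_kS_k],\qquad\nabla^2J=\sum_{k\ge0}\gamma^k\,\mathbb E\Big[r_k\Big(S_kS_k^\top+\sum_{i\le k}\nabla^2\log\pi_\theta(a_i|s_i)\Big)\Big].$$

For a unit vector $x$, it follows that $|x^\top\nabla^2Jx|\le2M_h\sum_k(k+1)\gamma^k=2M_h\Gamma^2$. This proves item 1.

Since $\|S_k\|\le k+1$, we have $\|g\|\le\Gamma^2$. By Cauchy–Schwarz,

$$\mathbb E\langle x,g\rangle^2\le\Gamma\sum_{k\ge0}\gamma^k\mathbb E\langle x,S_k\rangle^2=\Gamma^2\sum_{i\ge0}\gamma^i\mathbb E\langle x,\psi_\theta(s_i,a_i)\rangle^2=\Gamma^3x^\top Fx.$$

Summing over an orthonormal basis proves item 2. Jensen's inequality proves item 3 for $J_H$. Next,

$$\|\nabla J-\nabla J_H\|\le\sum_{k\ge H}(k+1)\gamma^k\le\frac{\gamma^{H/2}}{(1-\sqrt\gamma)^2}\le4\Gamma^2\gamma^{H/2}.$$

This is item 4, and letting $H\to\infty$ completes item 3. ∎

**Lemma 2 (Inner loop).** Under Assumption 1,

$$\mathbb E_tw_t=G(\theta_t)\nabla J_H(\theta_t),\qquad\|w_t\|\le m\Gamma^2,\qquad\mathbb E_t\|w_t\|^2\le\sigma^2,$$

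$$\mathbb E_tz_t=G(\theta_t)v_t,\qquad\|z_t\|\le m,\qquad\mathbb E_t\langle\nabla J(\theta_t),z_t\rangle^2\le\sigma^2.$$

*Proof.* Let $\psi_i,g_i$ be the samples of inner step $i$, and let $P_i=I-\psi_i\psi_i^\top$. Then $0\preceq P_i\preceq I$ and $\mathbb E_tP_i=I-F$. We have $w_t=w^{(m)}$, where

$$w^{(0)}=0,\qquad w^{(i)}=P_iw^{(i-1)}+g_i,\qquad\text{and}\qquad z_t=\sum_{i=0}^{m-1}P_i\cdots P_1v_t.$$

The means and the almost sure bounds follow from independence and $\|P_i\|\le1$.

Condition on $w^{(i-1)}=w$ and put $a^2=w^\top Fw$ with $a\ge0$. Since $P_i^2\preceq P_i$,

$$\mathbb E\|w^{(i)}\|^2\le\|w\|^2-a^2+2\langle(I-F)w,\nabla J_H\rangle+\Gamma^3.$$

Item 3 of Proposition 1 and $(I-F)F(I-F)\preceq F$ bound the inner product by $\Gamma^{3/2}a$. As $-a^2+2\Gamma^{3/2}a\le\Gamma^3$, each step adds at most $2\Gamma^3$ to the second moment. Hence $\mathbb E_t\|w_t\|^2\le\sigma^2$.

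Finally, $\langle\nabla J,z_t\rangle=\langle w',v_t\rangle$ with $w'=\sum_{i=0}^{m-1}P_1\cdots P_i\nabla J$. The vector $w'$ is the output of the same recursion, with every $g_i$ replaced by $\nabla J$ and the matrices taken in reverse order. The same argument gives $\mathbb E_t\|w'\|^2\le\sigma^2$, and $\|v_t\|\le1$. ∎

## C Proof of Theorem 1 (ST-PG)

We use the following parameters:

$$K=\lceil\log_2(8\Gamma/\varepsilon)\rceil,\qquad\alpha=\frac{\varepsilon}{24K},\qquad m=\Big\lceil\kappa\log\frac{\kappa\Gamma^2}{\alpha}\Big\rceil,\qquad H=\Big\lceil2\Gamma\log\frac{16m\Gamma^2}{\alpha}\Big\rceil,$$

$$\Lambda=4(1+M_h)m^2\Gamma^2,\qquad\eta=\frac{\alpha}{\sigma^2},\qquad h=\frac{\alpha\eta}{11M_hm\iota},\qquad h_t=h\min\Big\{1,\frac{\alpha}{m\Lambda}(1+h)^t\Big\}.$$

Put $\ell_k=\sum_{t<k}h_t$, and let $T$ be the least integer with $\ell_T\ge2K$. Here $\iota$ is the least positive integer for which the resulting $T$ satisfies $T(T+1)\le pe^\iota$.

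These choices give $K\ge3$, $\alpha\le\varepsilon/72\le\Gamma$, $M_hm\ge\chi\ge1$ and $h\le1$. They also give

$$0\le h_{t+1}-h_t\le hh_t,\qquad T\le\frac2h\Big(\log\frac{m\Lambda}{\alpha}+K+1\Big).\tag{2}$$

So $T$ grows at most linearly in $\iota$. Therefore $\iota$ exists and is logarithmic in the problem parameters. The number of trajectories is

$$2mT=\tilde{\mathcal O}(M_hm^3\Gamma^3\alpha^{-2})=\tilde{\mathcal O}(\chi\kappa^2\Gamma^3\varepsilon^{-2}).$$

Writing $\Delta_t=\Delta(\theta_t)$, it remains to prove that $\Delta_T\le\varepsilon$ with probability at least $1-p$.

Let $u$ be either the zero function or $u^*$. Write $u_t=u(\theta_t)$ and define

$$W_t=\Delta_t+\frac{h_t}{2\eta}\|v_t-u_t\|^2,\qquad X_t=\langle w_t,v_t-u_t\rangle-\langle\nabla J(\theta_t),z_t\rangle+\frac\eta2\|w_t\|^2.$$

**Lemma 3 (Ascent).** Almost surely, $W_{t+1}\le W_t+h_t(X_t+\alpha)$.

*Proof.* Smoothness of $J$ and $\|z_t\|\le m$ give

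$$\Delta_{t+1}\le\Delta_t-h_t\langle\nabla J(\theta_t),z_t\rangle+M_h\Gamma^2m^2h_t^2.$$

All $v_t$ and $u_t$ lie in the unit ball, and $\|u_{t+1}-u_t\|\le M_hmh_t$. Since $\Pi$ is nonexpansive,

$$\begin{aligned}\|v_{t+1}-u_{t+1}\|^2&\le\|v_{t+1}-u_t\|^2+4M_hmh_t\\&\le\|v_t-u_t\|^2+2\eta\langle w_t,v_t-u_t\rangle+\eta^2\|w_t\|^2+4M_hmh_t.\end{aligned}$$

Multiply this by $h_t/(2\eta)$ and add the first inequality. By (2), raising the weight from $h_t$ to $h_{t+1}$ costs at most $2hh_t/\eta$. Thus

$$W_{t+1}-W_t\le h_t\Big(X_t+M_h\Gamma^2m^2h+\frac{2M_hmh}{\eta}+\frac{2h}{\eta}\Big).$$

The last three terms are at most $\alpha/22$, $2\alpha/11$ and $2\alpha/11$. ∎

We next sum this inequality and control the noise. Let $c^u(\theta)=\langle u(\theta),G(\theta)\nabla J(\theta)\rangle$.

**Lemma 4.** With probability at least $1-p$, for both $u\in\{0,u^*\}$ and all $0\le j<k\le T$,

$$\Delta_k\le\Delta_j-\sum_{t=j}^{k-1}h_t\big(c^u(\theta_t)-4\alpha\big)+2\alpha\frac{h_j}{h}.\tag{3}$$

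*Proof.* By Lemma 2, the symmetry of $G$, and the choice of $H$,

$$\mathbb E_tX_t\le-c^u(\theta_t)+2m\|\nabla J_H(\theta_t)-\nabla J(\theta_t)\|+\frac{\eta\sigma^2}{2}\le-c^u(\theta_t)+\alpha.$$

Since $\eta\|w_t\|\le\alpha/(2\Gamma)\le1/2$, we have $|X_t|\le\frac94\|w_t\|+|\langle\nabla J(\theta_t),z_t\rangle|$. Hence $Y_t=X_t-\mathbb E_tX_t$ satisfies $|Y_t|\le8m\Gamma^2$ and $\mathbb E_tY_t^2\le11\sigma^2$.

Fix $u,j,k$ and apply Lemma 9 with $\lambda_t=\eta h_t/(11h_k)$. This is allowed because $8m\Gamma^2\eta/11\le1$. With probability at least $1-e^{-\iota}$,

$$\sum_{t=j}^{k-1}h_tY_t\le\alpha(\ell_k-\ell_j)+\frac{11\iota h_k}{\eta}\le\alpha(\ell_k-\ell_j)+\alpha\frac{h_k}{h}\le2\alpha(\ell_k-\ell_j)+\alpha\frac{h_j}{h}.$$

The last step uses $h_k-h_j\le h(\ell_k-\ell_j)$, which follows from (2).

Sum Lemma 3 over $j\le t<k$. Using $\Delta_k\le W_k$ and $W_j\le\Delta_j+2h_j/\eta\le\Delta_j+\alpha h_j/h$ gives (3). A union bound over the $T(T+1)$ triples $(u,j,k)$ finishes the proof. ∎

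The last ingredient extends Lemma 1 to the truncated inverse $G$ and to a small ball around $\theta_0$.

**Lemma 5.** If $\theta\in\Theta_0$ or $\|\theta-\theta_0\|\le\alpha/\Lambda$, then $c^{u^*}(\theta)\ge\Delta(\theta)-2\alpha$.

*Proof.* On $\Theta_0$ we have $G=F^{-1}-(I-F)^mF^{-1}$, so

$$\|(G-F^{-1})\nabla J\|\le e^{-m/\kappa}\kappa\Gamma^{3/2}\le\alpha.$$

By Lemma 1, $c^{u^*}\ge\Delta-\alpha$ on $\Theta_0$. As $\theta_0\in\Theta_0$, it suffices to show that $c^{u^*}-\Delta$ is $\Lambda$-Lipschitz.

For a unit vector $x$, write $x^\top F(\theta)x=\mathbb E_{\nu^{\pi_\theta}}\langle x,\psi_\theta\rangle^2$. The integrand is $2M_h$-Lipschitz in $\theta$. For a fixed integrand with values in $[0,1]$, the expectation is $1-\gamma$ times a return, so it is $\Gamma^{1/2}$-Lipschitz by Proposition 1. Thus $F$ is $(2M_h+\Gamma^{1/2})$-Lipschitz.

Since $\|(I-F)^i-(I-F')^i\|\le i\|F-F'\|$, the Lipschitz constant of $G$ is at most $m^2(M_h+\Gamma^{1/2}/2)$. That of $c^{u^*}-\Delta$ is therefore at most

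$$M_hm\Gamma^{3/2}+m^2\big(M_h+\tfrac12\Gamma^{1/2}\big)\Gamma^{3/2}+2mM_h\Gamma^2+\Gamma^{3/2}\le\Lambda.\qquad∎$$

**End of the proof of Theorem 1.** Work on the event of Lemma 4. Taking $u=0$ gives

$$\Delta_k\le\Delta_j+4\alpha(\ell_k-\ell_j)+2\alpha\qquad(0\le j\le k\le T).\tag{4}$$

Recall that $\ell_T\le2K+1$. If $\Delta_j\le\varepsilon/2$ for some $j\le T$, then $\Delta_T\le\varepsilon/2+(8K+6)\alpha\le\varepsilon$, as required. Suppose instead that $\Delta_t>\varepsilon/2\ge36\alpha$ for all $t\le T$. We derive a contradiction.

We first show by induction that

$$c^{u^*}(\theta_k)\ge\Delta_k-2\alpha\qquad(0\le k\le T).\tag{5}$$

If $\ell_k\le h_0/h$, then $\|\theta_k-\theta_0\|\le m\ell_k\le\alpha/\Lambda$, and Lemma 5 applies. Otherwise, (3) with $u=u^*$ and $j=0$, together with the induction hypothesis, gives

$$\Delta_k\le\Delta_0-2\alpha\ell_k+2\alpha h_0/h\le\Delta_0.$$

So $\theta_k\in\Theta_0$, and Lemma 5 applies again.

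Now let $k_0=0$, and let $k_{i+1}$ be the least $k$ with $\ell_k-\ell_{k_i}\ge1$. Each increment lies in $[1,2]$, so $k_K\le T$. Take $j=k_i$ and $k=k_{i+1}$ with $i<K$. For $j\le t<k$, inequality (4) gives $\Delta_t\ge\Delta_k-10\alpha$. By (5),

$$c^{u^*}(\theta_t)-4\alpha\ge\Delta_k-16\alpha\ge0.$$

Then (3) yields $\Delta_k\le\Delta_j-(\Delta_k-16\alpha)+2\alpha$, that is, $\Delta_k\le\Delta_j/2+9\alpha$. Since $\Delta_0\le2\Gamma$,

$$\Delta_{k_K}\le2^{-K}\cdot2\Gamma+18\alpha\le\varepsilon/2.$$

This is the desired contradiction. ∎

## D Proof of Theorem 2 (Lower Bound)

The notation of Appendix C is not used here. Set

$$R=\sqrt{\kappa/18},\qquad\varrho=\frac{3\sqrt d}{R},\qquad\varsigma=\frac{4\sqrt d}{R\sqrt\Gamma},\qquad b=100\varsigma,$$

$$n=\lceil\Gamma\rceil,\qquad D=8\varepsilon,\qquad\beta=\frac{D}{\gamma^n\Gamma}.$$

Since $\gamma\ge1/2$, we have $1/8\le\gamma^n\le1/e$. For $C$ large enough, $\varrho\le10^{-3}$, $b\le1/4$ and $\beta\le64\varepsilon/\Gamma\le1/2$.

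### D.1 The policy class and the MDPs

For a unit vector $v\in\mathbb R^d$, write $x_\perp=x-\langle v,x\rangle v$. Define a norm and a function by

$$\|x\|_v=\frac{|\langle v,x\rangle|+\|x_\perp\|}{(1+b)R},\qquad f_v(x)=\big(1-\|x-Rv\|_v\big)_+.$$

Note that $\|x\|/(2R)\le\|x\|_v\le\sqrt2\|x\|/R$. For $0\le t<n$, let $\omega_t=\gamma^t(1-\gamma)/(1-\gamma^n)$. These weights sum to one, and $\omega_0\le2/\Gamma$.

**The MDP $\mathcal M_v$.** Actions lie in $\mathbb R^d$. The states are the pairs $(t,x)$ with $0\le t<n$ and $x\in\mathbb R^d$, and two absorbing states $\pm$. The initial state is $(0,0)$.

- For $t<n-1$, action $a$ moves $(t,x)$ to $(t+1,x+\omega_ta)$.
- For $t=n-1$, it determines the *endpoint* $X=x+\omega_{n-1}a$. The next state is $\pm$ with probability $(1\pm\beta f_v(X))/2$.
- The reward is $\pm1$ in state $\pm$ and zero elsewhere.

Every policy has $J(\pi)=D\,\mathbb E_\pi f_v(X)$. So $J^*=D$, and we take $\pi^*$ to be the policy that always plays $Rv$.

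**The policy class.** Define $\phi$ on $[0,\infty)$ by $\phi(0)=\phi'(0)=0$, with $\phi''$ equal to 1 on $[0,2R]$, decreasing linearly to 0 on $[2R,4R]$, and zero afterwards. Let $\xi$ have density proportional to $e^{-\phi(\|\xi\|)}$. The policy $\pi_\theta$ plays $\theta+\xi$ in the states $(t,x)$ and plays $\xi$ in the absorbing states.

**Lemma 6.** Assumption 1 holds with $M_g=3R$ and $M_h=1$. Moreover $\mathbb E\|\xi\|^2\le4d$, and $F(\theta)=(1-\gamma^n)\iota_0I$ for a constant $\iota_0\in[1-\varrho^2/36,1]$. In particular, Assumption 2 holds with $\mu_F=1/2$.

*Proof.* The function $\xi\mapsto\phi(\|\xi\|)$ is $C^2$, and its gradient has norm at most $3R$. At radius $r$, its Hessian has eigenvalues $\phi''(r)$ and $\phi'(r)/r$. These lie in $[0,1]$ and equal 1 for $r\le2R$. This proves Assumption 1.

Let $r=\|\xi\|$. Integration by parts gives $\mathbb E[r\phi'(r)]=d$ and $\mathbb E[r^2\phi'(r)]=(d+1)\mathbb Er$. Since $\phi'(r)\ge\min\{r,2R\}$, we obtain

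$$\mathbb P(r>2R)\le\frac{d}{4R^2}=\frac{\varrho^2}{36},\qquad\mathbb Er^2\le d+\frac{(d+1)\mathbb Er}{2R}\le d+\sqrt{d\,\mathbb Er^2}.$$

The second inequality implies $\mathbb Er^2\le4d$.

In a state $(t,x)$, the covariance of the score is the expected Hessian of $\phi(\|\xi\|)$. By symmetry it equals $\iota_0I$, with $\mathbb P(r\le2R)\le\iota_0\le1$. These states have total occupancy $1-\gamma^n$, and the score vanishes in the other states. ∎

### D.2 The transfer error

**Lemma 7.** Each $\mathcal M_v$ satisfies Assumption 3 with $\theta_0=0$ and $\varepsilon_{\rm bias}=(\varepsilon/\Gamma)^2$.

*Proof.* Fix $\theta\in\Theta_0$ and put $y=\theta-Rv$. Let $\xi_0,\dots,\xi_{n-1}$ be independent copies of $\xi$. For $0\le t\le n$, define

$$\Omega_t=\sum_{k=t}^{n-1}\omega_k,\qquad Z_t=\sum_{k=t}^{n-1}\omega_k\xi_k,\qquad q_t(\lambda)=\mathbb E\min\{1,\|\lambda y+Z_t\|_v\}.$$

The $\xi_k$ are centered and $\sum_k\omega_k^2\le\omega_0$. Lemma 6 therefore gives

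$$\mathbb E\|\xi\|_v\le\varrho,\qquad\mathbb E\|Z_t\|_v\le\Omega_t\varrho,\qquad\mathbb E\|Z_t\|_v^2\le\varsigma^2.\tag{6}$$

*Location of $\theta$.* For every $\theta'$, (6) shows that $(J^*-J(\theta'))/D$ is within $\varsigma$ of $\min\{1,\|\theta'-Rv\|_v\}$. At $\theta'=0$, this minimum equals $1/(1+b)\le1-50\varsigma$. Since $J(\theta)\ge J(0)$,

$$\|y\|_v\le1-48\varsigma,\qquad\text{and hence}\qquad\|y\|\le2R.\tag{7}$$

*Slopes of $q_t$.* We claim that for $\Omega_t\le\lambda'<\lambda\le1$,

$$\left|\frac{q_t(\lambda)-q_t(\lambda')}{\lambda-\lambda'}-\|y\|_v\right|\le2\varrho+\frac{2}{48^2}\le0.003.\tag{8}$$

For fixed $Z_t$, the map $\lambda\mapsto\|\lambda y+Z_t\|_v$ is convex and $\|y\|_v$-Lipschitz. Its difference quotient on $[\lambda',\lambda]$ is thus at most $\|y\|_v$. It is also at least the quotient on $[0,\lambda]$, which is at least $\|y\|_v-2\|Z_t\|_v/\lambda$.

If $\|Z_t\|_v<48\varsigma$, then by (7) the truncation at 1 has no effect. The complementary event has probability at most $48^{-2}$. On it, the truncated quotient differs from $\|y\|_v$ by at most 2. Taking expectations and using (6) proves (8).

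*The advantage.* Under $\pi^*$, the state at time $t<n$ is $s_t=(t,(1-\Omega_t)Rv)$. Following $\pi_\theta$ from there gives $X-Rv=\Omega_ty+Z_t$. Consequently,

$$A^{\pi_\theta}(s_t,Rv)=\gamma^{-t}D\big(q_t(\Omega_t)-q_{t+1}(\Omega_{t+1})\big).$$

By (6), $|q_t(\Omega_t)-q_{t+1}(\Omega_t)|\le\omega_t\varrho$. Apply (8) to $q_{t+1}$ on $[\Omega_{t+1},\Omega_t]$ and use $\gamma^{-t}\omega_t=\omega_0$. This gives

$$\big|A^{\pi_\theta}(s_t,Rv)-\omega_0D\|y\|_v\big|\le0.004\,\omega_0D.\tag{9}$$

*The fitted advantage.* By (7), $\psi_\theta(s_t,Rv)=-y$. Also $J(Rv+\lambda y)=D(1-q_0(\lambda))$, so $q_0$ is differentiable and $\langle\nabla J(\theta),-y\rangle=Dq_0'(1)$. By Lemma 6,

$$(1-\gamma)\langle F^{-1}\nabla J(\theta),\psi_\theta(s_t,Rv)\rangle=\omega_0Dq_0'(1)/\iota_0.$$

We have $|q_0'(1)|\le1$ and $1/\iota_0-1\le\varrho$. By (8), the right side is therefore also within $0.004\,\omega_0D$ of $\omega_0D\|y\|_v$.

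Together with (9), this bounds the residual in Assumption 3 by $0.008\,\omega_0D\le\varepsilon/\Gamma$ at each pair $(s_t,Rv)$. In the absorbing states, both the advantage and the score are zero. ∎

### D.3 Information gathered by an algorithm

The only observation that depends on $v$ is the absorbing state reached at time $n$. An algorithm thus amounts to at most $N$ adaptive queries $X_i\in\mathbb R^d$, each answered by a sign $Y_i$ with mean $\beta f_v(X_i)$. Each query costs one trajectory and at least $n\ge\Gamma$ transitions.

We have $b^2=2.88\cdot10^6\,d/(\kappa\Gamma)$ and $\beta\le64\varepsilon/\Gamma$. For $C$ large, either budget in Theorem 2 therefore allows us to take

$$N\le10^{-4}\frac{d^2}{\beta^2b^2}.\tag{10}$$

We may assume that exactly $N$ queries are made. The transcript $\mathcal T$ consists of the algorithm's random seed and $Y_1,\dots,Y_N$. It determines all queries and the output.

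From the definition of $f_v$,

$$f_v(x)\le\frac{(bR+\langle v,x\rangle-\|x_\perp\|)_+}{(1+b)R},\quad\text{with equality if }\|x\|\le R.\tag{11}$$

Let $\mathcal C_v=\{x:\langle v,x\rangle>\|x\|/2\}$. Outside this cone, $\langle v,x\rangle-\|x_\perp\|\le-\|x\|/3$. Setting $\tilde f_v(x)=f_v(x)\mathbf 1\{\|x\|\le3bR\}$, we obtain

$$f_v(x)=\tilde f_v(x)\le1/4\qquad\text{for all }x\notin\mathcal C_v.\tag{12}$$

Let $P_v$ and $\tilde P_v$ be the laws of $\mathcal T$ when the answers use $f_v$ and $\tilde f_v$, respectively.

**Lemma 8.** If $v$ is uniform on the sphere and $\mathcal T\sim\tilde P_v$, then the mutual information satisfies $I(v;\mathcal T)\le24N\beta^2b^2/d$.

*Proof.* If $\varphi$ is the angle between $v$ and $x$, then $\langle v,x\rangle-\|x_\perp\|=\|x\|(\cos\varphi-\sin\varphi)$. By (11), for each $x$ the map $v\mapsto\tilde f_v(x)$ is $3\sqrt2\,b$-Lipschitz in geodesic distance.

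Fix the seed, which is independent of $v$. A sign sequence has probability $p_v=\prod_i(1+Y_i\beta\tilde f_v(X_i))/2$. Only finitely many queries are now possible, so all these factors are differentiable at almost every $v$. For such $v$,

$$\nabla_v\log p_v=\sum_{i=1}^N\frac{Y_i\beta\nabla_v\tilde f_v(X_i)}{1+Y_i\beta\tilde f_v(X_i)}.$$

Under $\tilde P_v$ the summands are martingale differences. Each has second moment at most $18b^2\beta^2/(1-\beta^2)\le24b^2\beta^2$.

Apply Lemma 10(b) to $v\mapsto p_v$, sum over sign sequences, and average over the seed. This gives

$$I(v;\mathcal T)\le\frac{\mathbb E\|\nabla_v\log p_v\|^2}{2(d-1)}\le\frac{12N\beta^2b^2}{d-1}\le\frac{24N\beta^2b^2}{d}.\qquad∎$$

**End of the proof of Theorem 2.** Lemmas 6 and 7 prove item 1. For item 2, put $k_0=1/(100\beta^2)$. Let $E_v$ be the set of transcripts for which at least one of the following holds:

- More than $k_0$ queries lie in $\mathcal C_v$.
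- The endpoint of a fresh run of $\hat\pi$ lies in $\mathcal C_v$ with probability at least $1/4$.

If $J^*-J(\hat\pi)\le4\varepsilon$, then $\mathbb E_{\hat\pi}f_v(X)\ge1/2$, and (12) implies $\mathcal T\in E_v$. It suffices to show that $P_v(E_v)\le1/4$ on average over $v$.

*An independent direction.* Fix a transcript. The endpoint distribution of $\hat\pi$ does not depend on $v$. For uniform $v$, Lemma 10(a) and Markov's inequality bound the probability that the transcript lies in $E_v$ by

$$(100N\beta^2+4)e^{-d/8}\le(d\kappa\Gamma+4)e^{-d/8}\le e^{-d/16}.$$

Here we used (10) and $C\log(\kappa\Gamma)\le d\le\kappa$.

*The modified model.* Apply Lemma 10(c) to the joint law of $(v,\mathcal T)$ in Lemma 8 and the product of its marginals. By (10), for $C$ large,

$$\mathbb E_v\tilde P_v(E_v)\le\frac{24\cdot10^{-4}d+\log2}{d/16}\le\frac18.$$

*The true model.* Let $Q_v$ be the transcript law when the first $\lfloor k_0\rfloor$ queries in $\mathcal C_v$ are answered using $f_v$, and all other queries using $\tilde f_v$. By (12), $Q_v$ and $P_v$ agree on transcripts outside $E_v$. Hence $P_v(E_v)=Q_v(E_v)$.

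The relative entropy between two signs with means $a$ and $a'$ is at most $(a-a')^2/(1-a'^2)$. The chain rule therefore gives

$$\mathrm{KL}(Q_v\|\tilde P_v)\le\frac{k_0\beta^2}{1-\beta^2}\le\frac1{75}.$$

By Pinsker's inequality, $Q_v(E_v)\le\tilde P_v(E_v)+1/8$. Thus $\mathbb E_vP_v(E_v)\le1/4$. ∎

## E Technical Lemmas

**Lemma 9.** Let $(Y_t)$ be finitely many martingale differences with $|Y_t|\le B$ and conditional variances at most $V$. Let $\lambda_t\in[0,1/B]$ be deterministic. Then, with probability at least $1-e^{-\iota}$,

$$\sum_t\lambda_tY_t\le V\sum_t\lambda_t^2+\iota.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\lambda_tY_t}$ is at most $e^{V\lambda_t^2}$. So $\exp\sum_t(\lambda_tY_t-V\lambda_t^2)$ has mean at most one, and Markov's inequality applies. ∎

**Lemma 10 (Known inequalities).** Let $v$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge3$.

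(a) (Ball, 1997, Lemma 2.2.) For every unit vector $x$, $\mathbb P(\langle v,x\rangle\ge1/2)\le e^{-d/8}$.

(b) (Mueller and Weissler, 1982.) For every positive Lipschitz function $p$ on the sphere, with $\nabla$ the spherical gradient,

$$\mathbb E[p\log p]-\mathbb E[p]\log\mathbb E[p]\le\frac{1}{2(d-1)}\,\mathbb E\frac{\|\nabla p\|^2}{p}.$$

(c) (Fano's inequality.) For probability measures $P,Q$ and an event $E$,

$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P\|Q)+\log2.$$
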